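# Cross-Curvature Decides Whether Riemannian Neural Optimal Transport Can Be Evaluated Without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian Neural Optimal Transport stores a transport map as a scalar prepotential and evaluates it by a global minimization over the manifold. Existing guarantees bound the size of the prepotential and leave open the cost of this inner problem. We determine when that cost suffers from the curse of dimensionality on the powers $N^n$ of an arbitrary closed Riemannian manifold. If $N$ has nonnegative cross-curvature, then $O(n\log(n/\varepsilon))$ queries to the prepotential give the optimal map to accuracy $\varepsilon$. For every other $N$, constant accuracy requires $e^{\Omega(n)}$ queries or $e^{\Omega(n)}$ bits of trained parameters, even with a uniform source and an exact prepotential. For explicit prepotentials the task is then NP-hard. The obstruction comes from singularities: $C^1$ prepotentials need only polynomially many queries on every $N^n$. In fixed dimension, polylogarithmically many queries in $1/\varepsilon$ suffice at a random input on every manifold, whereas any failure of the Ma–Trudinger–Wang condition forces polynomially many at some input.

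## 1 Introduction

Neural methods for optimal transport (OT) often learn one dual potential and recover the map from it by optimization. In Euclidean space this last step is benign. The true potential is convex, so the step is a convex conjugation, which can be solved directly or amortized by a second network (Amos, 2023). On a manifold the corresponding step is

$$T(x)\in\arg\min_y\ \tfrac12 d(x,y)^2-\psi(y).$$

Rezende and Racanière (2021) used this as an implicit layer. Micheli, Cao, Monod and Bhatt (2026a) built Riemannian Neural Optimal Transport (RNOT) on it. They proved that maps with finitely many outputs suffer from the curse of dimensionality (CoD), and that a sufficiently smooth prepotential $\psi$ is approximated by networks of size polynomial in $1/\varepsilon$.

A small network for $\psi$ is useful only if the minimization can be carried out. Micheli et al. report that it dominates their training cost, and they propose better optimization or amortization as future work. Their follow-up again identifies it as a key difficulty (Micheli et al., 2026b). For arbitrary networks the minimization is hard in every geometry. We therefore ask the question in its most favorable form: *if training has succeeded and the true prepotential is known, can the optimal map be evaluated?*

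**The main result** answers this question for all powers $N^n$ of a closed manifold, a family that includes tori and configuration spaces of directions or rotations. The map can be evaluated without the CoD if and only if $N$ has *nonnegative cross-curvature*, a condition from the regularity theory of OT. Sufficiency follows from known convexity properties. The main work is necessity, which we prove unconditionally and against every combination of optimization and amortization. We show that any violation of the condition, however small or localized, lets the inner problem simulate a spin system at a uniformly random input.

## 2 Background

All manifolds are smooth, compact, connected, without boundary and of positive dimension. For such a manifold $M$ we write $p$ for its dimension, $D$ for its diameter and $\mu$ for its normalized volume. The cost is $c=\frac12d^2$. Powers carry the product metric, so $c(x,y)=\sum_i c(x_i,y_i)$ on $N^n$.

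### 2.1 Background on Optimal Transport

For continuous $\psi$, put $\psi^c(x)=\min_y[c(x,y)-\psi(y)]$. Then $\psi^{cc}\ge\psi$, and $\psi$ is *$c$-concave* if equality holds. Equivalently, $\psi$ has at every $y$ a *support*, meaning a point $x'$ with

$$\psi(y')\le\psi(y)+c(x',y')-c(x',y)\qquad\text{for all }y'.$$

Where $\psi$ is differentiable, the only possible support is $\exp_y(-\nabla\psi(y))$.

The *inner objective* is $F_x=c(x,\cdot)-\psi$. A *$\delta$-minimizer* is a point whose value is within $\delta$ of the minimum. If $w$ is continuous on a nonempty closed set $Y\subset M$, then $c(x,\cdot)-w$ has a unique minimizer on $Y$ for almost every $x$ (McCann, 2001). In particular $F_x$ has an almost everywhere unique minimizer $T_\psi(x)$. For $c$-concave $\psi$, this is the optimal map from $\mu$ to $\nu=(T_\psi)_\#\mu$, and $\psi$ is its prepotential. Every optimal map from $\mu$ arises in this way.

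Let $K_x=\{v\in T_xM:d(x,\exp_xv)=|v|\}$. By compactness and the first variation of energy, there is $\Lambda$ such that, for $|v|,|v'|\le\sqrt pD$ and all $\zeta$,

$$d(\exp_xv,\exp_xv')\le\Lambda|v-v'|,\tag{1}$$

$$c(\exp_x\zeta,\exp_xv)\le\tfrac12|v|^2-\langle v,\zeta\rangle+\Lambda|\zeta|^2.\tag{2}$$

On $N^n$ we apply these factor by factor, with the constant of $N$.

### 2.2 Background on Cross-Curvature

For $v\in K_x$, define

$$h_{x,x'}(v)=c(x,\exp_xv)-c(x',\exp_xv).$$

The manifold has *Loeper's property* if every $K_x$ is convex and every $h_{x,x'}$ has convex sublevel sets.

**Definition 2.1.** A manifold $N$ has *nonnegative cross-curvature* (NNCC) if $\frac12c(\cdot,y_+)+\frac12c(\cdot,y_-)$ is $c$-concave for all $y_+,y_-\in N$.

This is the global form of the condition studied by Kim and McCann (2012), Figalli, Kim and McCann (2011), and Léger, Todeschi and Vialard (2024). The next lemma is essentially theirs. Appendix B.1 includes a proof.

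**Lemma 2.2 (Forms of NNCC).** *The following are equivalent.*

1. *$N$ has NNCC.*
2. *Every $K_x$ and every $h_{x,x'}$ is convex.*
3. *$N^n$ has Loeper's property for all $n$.*
4. *$N^2$ has Loeper's property.*

Flat tori, round spheres, their standard projective quotients and products of these have NNCC (Kim and McCann, 2012). A single negative sectional curvature rules it out (Loeper, 2009). It therefore fails for every non-flat metric on the two-torus and for every surface of higher genus. It also fails for some positively curved surfaces (Kim, 2008).

### 2.3 Background on Amortized Solvers

A *query* at $y$ returns $\psi(y)$ and some support at $y$. At points of differentiability it thus returns the value and the inverse transport map. A solver must work for every valid choice of supports.

An *$(S,Q)$-solver* has two stages.

- **Training** has unrestricted access to $\psi$, hence to $T_\psi$ and $\nu$. It outputs $S$ bits.
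- **Inference** receives these bits and a point $x$. It makes at most $Q$ adaptive, randomized queries and returns $\hat T(x)$.

Computation is free in both stages. The stored bits may describe a network that predicts the minimizer, or target samples used for initialization as in RNOT. The *error* on $N^n$ is the root-mean-square error per factor,

$$\Big(\tfrac1n\,\mathbb E\,d\big(\hat T(x),T_\psi(x)\big)^2\Big)^{1/2},\qquad x\sim\mu.$$

## 3 Why the Inner Problem Is Hard Without Nonnegative Cross-Curvature

**Theorem 3.1 (CoD Barrier for Amortized Solvers).** *Suppose that $N$ does not have NNCC. There are $\varepsilon_0,\alpha>0$ such that, for all large $n$, every $(S,Q)$-solver with error at most $\varepsilon_0$ for all $c$-concave $\psi$ on $N^n$ satisfies*

$$\max(S,Q)\ge e^{\alpha n}.$$

*This remains true if a query at $y$ also returns the germ of $\psi$ at $y$.*

Hardness persists when the prepotential is given by a formula. To state this for Turing machines, we present each coordinate of $x$ as a stream of fair bits, through a fixed Borel map onto the uniform law. The output coordinates lie in a fixed finite subset of $N$.

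**Theorem 3.2 (NP-Hardness for Explicit Prepotentials).** *Suppose that $N$ does not have NNCC. There are an integer $R$, constants $J,\varepsilon_0>0$, and Lipschitz functions $u_0,b$ on $N^{2R}$ with the following properties. For every graph $G$ on $m$ vertices with maximum degree three,*

$$\psi_G(y^1,\dots,y^m)=\sum_ju_0(y^j)-\frac J3\sum_{jk\in G}b(y^j)\,b(y^k)$$

*is $c$-concave on $N^{2Rm}$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm, given $G$ and $x$, evaluates $T_{\psi_G}$ with error at most $\varepsilon_0$.*

Both theorems rest on one construction, which has three steps.

**Step 1: Two Wells at a Typical Input.** A failure of NNCC may be confined to a small part of $N$. Averaging over a block $B=N^{2R}$ makes it affect most inputs. Let $\iota$ be the isometry of $B$ that exchanges $y_i$ and $y_{R+i}$ for all $i\le R$. For a function $a$ on $N$, put

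$$\bar a(y)=\frac1R\sum_{i=1}^R\big(a(y_i)-a(y_{R+i})\big).$$

**Lemma 3.3 (A Barrier Between Two Wells).** *Suppose that $N$ does not have NNCC. There are $\gamma>0$, $t\in(0,1)$ and $a\in C^\infty(N)$, and for each $R$ an $\iota$-invariant $c$-concave function $u$ on $B$, with the following property. With probability tending to one as $R\to\infty$, a uniform $x\in B$ is* good: *every $(\gamma R/8)$-minimizer $y$ of $c(x,\cdot)-tu$ has $|\bar a(y)|\ge1$.*

**Step 2: Room for Interactions.** The factor $t<1$ allows blocks to be coupled without losing $c$-concavity. The permitted strength does not decay with the dimension.

**Lemma 3.4 (Dimension-Free Perturbations).** *For every $N$ and $t\in(0,1)$ there is $\kappa>0$ such that the following holds for all $n$. If $u$ is $c$-concave on $N^n$, and $\Theta\in C^2(N^n)$ satisfies $|\nabla_i\Theta|\le\kappa$ for all $i$ and $\nabla^2\Theta\le\kappa I$, then $tu+\Theta$ is $c$-concave. A support at $y$ can be computed from $\nabla\Theta(y)$ and a support of $u$ at $y$.*

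**Step 3: Spin Systems.** Each block now acts as a spin. Call $H\in C^2([-1,1]^m)$ *admissible* if $|\partial_jH|\le1$ for all $j$ and $\|\nabla^2H\|_{\rm op}\le1$.

**Proposition 3.5 (Optimal Maps Find Approximate Ground States).** *Suppose that $N$ does not have NNCC, and let $\eta\in(0,1)$. There are $R$, $J>0$, an $\iota$-invariant $c$-concave function $u_0$ on $B$, and a smooth $b:B\to[-1,1]$ with $b\circ\iota=-b$ that takes both values $\pm1$, such that the following holds. Write $\mathbf b(y)=(b(y^j))_{j\le m}$. For every $m$ and every admissible $H$,*

$$\psi_H(y)=\sum_{j=1}^mu_0(y^j)+J\,H(\mathbf b(y))$$

*is $c$-concave on $B^m$. With probability at least $1-e^{-\eta^2m/2}$ over uniform $x$, the vector $s=\mathbf b(T_{\psi_H}(x))$ has all but $\eta m$ entries in $\{\pm1\}$, and*

$$H(s)\ge\max_{\{\pm1\}^m}H-3\eta m.$$

Appendices B.2–B.6 prove these five statements.

**Remark 3.6 (Smooth Data).** Approximate the target of a hard instance weakly by smooth positive densities. For the uniform source, potentials are unique up to constants. By compactness the normalized prepotentials therefore converge uniformly, and the maps converge in $L^2(\mu)$ (Villani, 2009, Corollary 5.23). So each hard $\psi$ is an arbitrarily accurate model of the prepotential of a problem with smooth positive densities.

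## 4 When the Inner Problem Escapes the CoD

There are two separate ways to avoid the barrier. The first is geometric.

**Theorem 4.1 (Cutting Planes Under Loeper's Property).** *If $M$ has Loeper's property, then for every $c$-concave $\psi$ and every $x$, a deterministic algorithm finds a $\delta$-minimizer of $F_x$ with $O\big(p\log(2+\Lambda D^2/\delta)\big)$ queries. The implied constant is absolute.*

The second is regularity. The next theorem covers the smoothness hypothesis of Micheli et al. (2026a), and it needs no quantitative bound on that smoothness.

**Theorem 4.2 (Differentiable Prepotentials in Any Geometry).** *Let $N$ be arbitrary and $\delta\in(0,\frac12)$. For every $c$-concave $\psi\in C^1(N^n)$ and every $x$, a deterministic algorithm finds a $\delta$-minimizer with at most $C_N\,n^3\delta^{-2}\log(n/\delta)$ queries.*

Approximate minimizers give approximate maps, uniformly in the dimension.

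**Lemma 4.3 (From Values to Maps).** *Let $\psi$ be $c$-concave on $N^n$. If $\hat T(x)$ is a $\delta$-minimizer of $F_x$ for every $x$, then its error is at most $C_N\delta^{1/4}$.*

The proofs are in Appendices B.7–B.9. Theorems 3.1 and 4.1, with Lemmas 2.2 and 4.3, give the classification.

**Corollary 4.4 (Dichotomy).** *For a closed Riemannian manifold $N$, the following are equivalent.*

1. *$N$ has nonnegative cross-curvature.*
2. *For all $n$ and $\varepsilon\in(0,\frac12)$, a solver with $S=0$ and $Q\le C_Nn\log(n/\varepsilon)$ has error at most $\varepsilon$ for every $c$-concave $\psi$ on $N^n$.*
3. *For every fixed $\varepsilon>0$, solvers with $S,Q=e^{o(n)}$ have error at most $\varepsilon$ for every $c$-concave $\psi$ on $N^n$.*

## 5 The Inner Problem in Fixed Dimension

Micheli et al. measure the CoD by the exponent of $1/\varepsilon$ on a fixed manifold. By that measure the inner problem is never cursed on average. The exponential cost in Theorem 3.1 lies entirely in the constant.

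**Theorem 5.1 (Polylogarithmic Average Cost).** *On every $M$, a deterministic algorithm finds a $\delta$-minimizer for every $c$-concave $\psi$, every $x$ and every $\delta\in(0,\frac12)$. It makes at most $C_M\log^2(1/\delta)$ queries on average over $x\sim\mu$, and never more than $C_M\delta^{-p/2}\log(1/\delta)$.*

At a worst-case input, curvature matters again. For $w$ in the interior of $K_y$, let $\mathcal A(w)$ be the Hessian of $c(\exp_yw,\cdot)$ at $y$. The weak Ma–Trudinger–Wang (MTW) condition requires

$$\partial_\xi^2\mathcal A(w)(e,e)\le0\qquad\text{whenever }e\perp\xi.$$

We say that it *fails in $k$ directions* if some $\partial_\xi^2\mathcal A(w)$ is positive definite on a $k$-dimensional subspace of $\xi^\perp$. The expansion $\mathcal A(w)(e,e)=|e|^2-\frac13\langle \mathrm{Rm}(e,w)w,e\rangle+O(|w|^3|e|^2)$ shows that $k=p-1$ is possible if all sectional curvatures at one point are negative.

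**Theorem 5.2 (Polynomial Cost Without MTW).** *If the weak MTW condition fails in $k\ge1$ directions, there is $x\in M$ at which every randomized algorithm that finds a $\delta$-minimizer with probability $2/3$, for all $c$-concave $\psi$, needs $\Omega(\delta^{-k/2})$ queries.*

In negative curvature, the worst-case exponent thus lies between $(p-1)/2$ and $p/2$. Appendices B.10 and B.11 contain the proofs.

**Remark 5.3.** A recent preprint (OpenAI, 2026) proves that weak MTW implies continuity of optimal maps between densities bounded above and below. Such continuity implies Loeper's property, which in turn implies weak MTW (Figalli, Rifford and Villani, 2011). Granting the preprint, Theorems 4.1 and 5.2 cover all manifolds, so the worst-case cost is polylogarithmic exactly under weak MTW. The conditions of Corollary 4.4 are then also equivalent to weak MTW on $N\times N$. None of our proofs uses this remark.

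## 6 Discussion and Limitations

On powers of spheres and flat tori, the inner problem for a true prepotential is convex in the coordinates $v\in K_x$. This suggests solving it in those coordinates. Methods for approximately convex functions then apply to sufficiently accurate networks (Belloni et al., 2015). This tractability is fragile: on powers of the two-torus, every non-flat perturbation of the factor's metric destroys it. Without NNCC, an efficient method needs information about the instance beyond $c$-concavity. Theorem 4.2 shows that continuity of the inverse map is enough, and Remark 3.6 shows that smooth positive densities are not.

The results have limits. The high-dimensional classification concerns powers of one manifold. The constants $\varepsilon_0$ and $\alpha$ depend on the size of the violation and may be very small. The lower bounds are worst-case over prepotentials, and the hard ones are necessarily not $C^1$. The upper bounds count queries, treat the geometry as known, and assume $c$-concavity, which a network need not have early in training. We do not determine the exact worst-case exponent in Section 5.

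## A Related Work

**Curvature and convexity in OT.** Ma, Trudinger and Wang (2005) introduced their condition to prove regularity. Loeper (2009) showed that its failure produces disconnected contact sets, which are inner problems with two wells at an exceptional input. Kim and McCann (2012) related NNCC to products, and Figalli, Kim and McCann (2011) showed that it characterizes convexity of the set of potentials. These are the closest earlier results, and Theorem 4.1 is a direct algorithmic consequence of this theory. Nonconvexity alone does not imply hardness, as Theorems 4.2 and 5.1 illustrate. To our knowledge, no complexity lower bound had been derived from the failure of these conditions.

**Optimization on manifolds.** Léger and Aubin-Frankowski (2023) use NNCC in the convergence analysis of generalized gradient methods. Criscitiello and Boumal (2023) prove curvature-dependent lower bounds for geodesically convex functions, a class that remains tractable at bounded curvature and diameter.

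**Borrowed techniques.** Lemma 3.3 uses the small duality gap of separable problems (Aubin and Ekeland, 1976). Lemma 3.4 combines, in a dimension-free form, the $c$-concavity of $tu$ (Cordero-Erausquin et al., 2001) and of $C^2$-small functions (Villani, 2009, Theorem 13.5). Its quadratic margin is a form of strong $c$-concavity (Gallouët et al., 2022). Removing stored bits by guessing them and solving many instances is a standard argument (see Aaronson, 2005). The center-of-gravity method and hidden-bump lower bounds are classical (Nemirovski and Yudin, 1983). Theorem 5.1 uses an approximate version of Mather's Lipschitz graph property (see Bernard and Buffoni, 2007).

## B Proofs

In B.1–B.9, constants $C$ depend only on $N$ and on the parameter $t$.

### B.1 Proof of Lemma 2.2

Assume item 1. Take $v_\pm$ in the interior of $K_x$, and put $\bar v=\frac12(v_++v_-)$. The function $f=\frac12\sum_\pm c(\cdot,\exp_xv_\pm)$ has gradient $-\bar v$ at $x$, and it has a support $y$ there. Write $y=\exp_xw$ with $w\in K_x$. The support inequality and (2) force $w=\bar v$. Hence $\bar v\in K_x$, and the support inequality reads

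$$2h_{x,x'}(\bar v)\le h_{x,x'}(v_+)+h_{x,x'}(v_-)\qquad\text{for all }x'.\tag{3}$$

The set $K_x$ is the closure of its interior, so item 2 follows by continuity.

Item 2 implies item 3 because products of convex sets and sums of convex functions are convex. Item 3 contains item 4.

Assume item 4, and take any $v_\pm\in K_x$. Apply Loeper's property at $(x,x)$ and $(x',x')$ to the vectors $(v_+,v_-)$ and $(v_-,v_+)$. This gives (3), so $\exp_x\bar v$ is a support of $f$ at $x$. Since $x$ and $v_\pm$ are arbitrary, item 1 holds. ∎

### B.2 Proof of Lemma 3.3

Here $D$ is the diameter of $N$. Choose $y_\pm$ violating Definition 2.1. For $s\in[-1,1]$, put

$$f_s=\tfrac{1+s}2\,c(\cdot,y_+)+\tfrac{1-s}2\,c(\cdot,y_-),\qquad\gamma=\int_N(f_0^{cc}-f_0)\,d\mu.$$

The integrand is continuous, nonnegative, at most $D^2/2$ and not identically zero. Thus $0<\gamma\le D^2/2$. On $B$, define

$$G_s(x)=\sum_{i\le R}\big(f_s(x_i)+f_{-s}(x_{R+i})\big),\qquad U_s(y)=G_s^c(y)=\sum_{i\le R}\big(f_s^c(y_i)+f_{-s}^c(y_{R+i})\big).$$

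The function $G_s$ is affine in $s$. Hence $U_s(y)$ is concave in $s$, and it is $RD^2$-Lipschitz in $s$.

Each of $G_{\pm1}$ is the cost to a single point of $B$, so $G=\min(G_1,G_{-1})$ is $c$-concave. Set $u=G^c$. This function is $\iota$-invariant, has oscillation at most $RD^2$, and satisfies $u^c=G\le G_0$.

**Step 1: A small duality gap.** We claim that

$$u(y)\le\max_sU_s(y)+C\sqrt R.\tag{4}$$

By definition, $u(y)=\min_x\max_{s=\pm1}[c(x,y)-G_s(x)]$. The minimax theorem gives a probability measure $P$ on $B$ with

$$\max_s\mathbb E_P[c(x,y)-G_s(x)]=\max_sU_s(y).$$

The integrand is a sum over coordinates, so we may replace $P$ by the product of its marginals. The two random variables with $s=\pm1$ then have standard deviation at most $C\sqrt R$. Their expected maximum exceeds the larger of their means by at most $C\sqrt R$. This proves (4).

**Step 2: Near-minimizers avoid $s=0$.** The difference $U_0^c(x)-G_0(x)$ is a sum of $2R$ independent bounded terms of mean $\gamma$. With probability tending to one, it is at least $\gamma R$. Fix such an $x$, and let $y$ be a $(\gamma R/4)$-minimizer of $c(x,\cdot)-u$. Then

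$$c(x,y)-u(y)\le G_0(x)+\tfrac14\gamma R\le U_0^c(x)-\tfrac34\gamma R\le c(x,y)-U_0(y)-\tfrac34\gamma R.$$

For large $R$, (4) now gives an $s_*$ with $U_{s_*}(y)\ge U_0(y)+\gamma R/2$.

**Step 3: A statistic that separates the wells.** Let $s_0=\gamma/(4D^2)$. The Lipschitz bound gives $U_s(y)\le U_0(y)+\gamma R/4$ for $|s|\le s_0$. Hence $|s_*|>s_0$.

If $s_*>s_0$, the mean slope of $s\mapsto U_s(y)$ on $[s_0,s_*]$ is at least $\gamma R/4$. By concavity, so is its mean slope on $[-s_0,s_0]$. The case $s_*<-s_0$ is symmetric. In both cases,

$$|U_{s_0}(y)-U_{-s_0}(y)|\ge s_0\gamma R/2.$$

This says $|\bar a_0(y)|\ge2$ for the continuous function $a_0=4(f^c_{s_0}-f^c_{-s_0})/(s_0\gamma)$. Choose a smooth $a$ with $\|a-a_0\|_\infty\le\frac12$. Then $|\bar a(y)|\ge1$.

Finally, put $t=1-\gamma/(8D^2)$. The oscillation of $(1-t)u$ is at most $\gamma R/8$. So every $(\gamma R/8)$-minimizer of $c(x,\cdot)-tu$ is a $(\gamma R/4)$-minimizer of $c(x,\cdot)-u$. ∎

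### B.3 Proof of Lemma 3.4

**Step 1: A quadratic margin on one factor.** Take $y,y'\in N$ and $v\in K_y$. Put $x=\exp_yv$ and $z=\exp_y(tv)$, and let $\dot z$ be the velocity of this geodesic at $z$. The function

$$E(z')=\frac{c(y',z')}t+\frac{c(z',x)}{1-t}$$

is at least $c(y',x)$ everywhere. Choose $w'\in K_z$ with $\exp_zw'=y'$, and set $g=w'/t+\dot z$. By (2),

$$E(\exp_z\zeta)\le E(z)-\langle g,\zeta\rangle+\frac{\Lambda|\zeta|^2}{t(1-t)}.$$

Minimizing over $\zeta$ gives $E(z)-c(y',x)\ge t(1-t)|g|^2/(4\Lambda)$. Since $y=\exp_z(-t\dot z)$, inequality (1) gives $t|g|\ge d(y,y')/\Lambda$. Multiply by $t$, and use $c(z,y)=t^2c(x,y)$ and $c(z,x)=(1-t)^2c(x,y)$. The result is

$$c(z,y')-c(z,y)\ge t\,[c(x,y')-c(x,y)]+\frac{1-t}{4\Lambda^3}\,d(y,y')^2.\tag{5}$$

**Step 2: Tilting the support.** Put $z_\zeta=\exp_y(tv-\zeta)$ and $e(\zeta,w)=c(z_\zeta,\exp_yw)$. As $t<1$, the pairs $(y,tv)$ range over a compact set of vectors strictly before the cut locus. So there is $r_0>0$ such that $e$ is smooth, with uniformly bounded derivatives, for $|\zeta|,|w|\le r_0$. Moreover $\nabla_we(\zeta,0)=\zeta-tv$. Taylor's formula gives

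$$\big|e(\zeta,w)-e(\zeta,0)-e(0,w)+e(0,0)-\langle\zeta,w\rangle\big|\le C|\zeta||w|^2.$$

For $w\in K_y$ with $|w|\ge r_0$, the same bound holds because $c$ is Lipschitz. Combine this with (5). If $\kappa$ is small, then for $|\zeta|\le\kappa$, $w\in K_y$ and $y'=\exp_yw$,

$$c(z_\zeta,y')-c(z_\zeta,y)\ge t\,[c(x,y')-c(x,y)]+\langle\zeta,w\rangle+\kappa|w|^2.\tag{6}$$

**Step 3: Summing over factors.** Now let $y\in N^n$, and let $x$ be a support of $u$ at $y$. Apply (6) in factor $i$ with $\zeta_i=\nabla_i\Theta(y)$, and sum over $i$. The sum of the right sides is at least

$$t\,[u(y')-u(y)]+\Theta(y')-\Theta(y),$$

by the support inequality for $u$ and Taylor's formula for $\Theta$ along the geodesic with velocity $w$. Hence $(z_{\zeta_i})_i$ is a support of $tu+\Theta$ at $y$. ∎

### B.4 Proof of Proposition 3.5

Take $\gamma,t,a,u$ from Lemma 3.3, and let $u_0=tu$. Put $b=\chi(\bar a)$, where $\chi:\mathbb R\to[-1,1]$ is smooth, odd and equal to $1$ on $[1,\infty)$. Then

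$$|\nabla_ib|\le C/R,\qquad|\nabla b|^2\le C/R,\qquad\|\nabla^2b\|_{\rm op}\le C/R.\tag{7}$$

**Step 1: $c$-concavity.** Let $J=\lambda R$ and $\Theta=J\,H\circ\mathbf b$. Different blocks use different coordinates, so (7) gives $|\nabla_i\Theta|\le C\lambda$ and $\|\nabla^2\Theta\|_{\rm op}\le C\lambda$. Choose $\lambda\le\gamma/16$ with $C\lambda\le\kappa$. This choice does not depend on $R$, $m$ or $H$. The function $\sum_ju(y^j)$ is $c$-concave, so Lemma 3.4 shows that $\psi_H$ is too.

**Step 2: Most blocks have balanced wells.** For $x\in B$, let

$$e_\pm(x)=\min\{c(x,y)-u_0(y):\ \pm\bar a(y)\ge0\}.$$

Since $e_+\circ\iota=e_-$, the two have the same mean. Changing one coordinate of $x$ changes each by at most $C$. The Efron–Stein inequality therefore gives $\mathbb E|e_+-e_-|\le C\sqrt R$.

Call $x$ *free* if it is good and $|e_+(x)-e_-(x)|\le\eta J$. Fix $R$ so large that $x$ is free with probability at least $1-\eta/2$. For a free $x$, the two constrained minimizers $y^\pm(x)$ are $\eta J$-minimizers of $c(x,\cdot)-u_0$. Since $\eta J\le\gamma R/8$, they satisfy $b(y^\pm(x))=\pm1$.

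**Step 3: Comparison with a ground state.** By Hoeffding's inequality, with probability at least $1-e^{-\eta^2m/2}$, all but $\eta m$ blocks of $x\in B^m$ are free. Assume this, and let $y=T_{\psi_H}(x)$.

Changing one block changes $\Theta$ by at most $2J\le\gamma R/8$. So $y^j$ is a $(\gamma R/8)$-minimizer of $c(x^j,\cdot)-u_0$, and $b(y^j)\in\{\pm1\}$ in every free block.

Let $\sigma$ maximize $H$ on $\{\pm1\}^m$. Form $\tilde y$ by replacing $y^j$ with $y^{\sigma_j}(x^j)$ in every free block. Each replacement raises the block objective by at most $\eta J$. Optimality of $y$ gives

$$H(\mathbf b(y))\ge H(\mathbf b(\tilde y))-\eta m\ge H(\sigma)-3\eta m.\qquad∎$$

We record one consequence of (7) and the Cauchy–Schwarz inequality. With $n=2Rm$,

$$\tfrac1m\|\mathbf b(y)-\mathbf b(y')\|_1\le C\,d(y,y')/\sqrt n.\tag{8}$$

### B.5 Proof of Theorem 3.1

We may assume $n=2Rm$. For other $n$, add fewer than $2R$ coordinates on which $\psi$ does not depend.

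**Step 1: A hidden code.** Fix a smooth $\theta\ge0$ with $\theta=0$ on $(-\infty,0.8]$, $\theta(1)>0$ and $|\theta'|,|\theta''|\le1$. Apply Proposition 3.5 with $3\eta<\theta(1)$. Draw $L=\lceil e^{m/50}\rceil$ independent uniform words $\sigma_1,\dots,\sigma_L\in\{\pm1\}^m$, and let

$$H(s)=m\sum_{k=1}^L\theta\big(\langle\sigma_k,s\rangle/m\big).$$

Call the code *separated* if $\langle\sigma_k,\sigma_l\rangle\le0.4m$ for all $k\ne l$. By Hoeffding's inequality, this fails with probability at most $L^2e^{-0.08m}=o(1)$.

Say that $y$ *hits* $\sigma$ if $\langle\sigma,\mathbf b(y)\rangle>0.7m$. A fixed $y$ hits a uniform word with probability at most $e^{-m/5}$. In a separated code $\|\sigma_k+\sigma_l\|_1\le1.4m$, so no point hits two codewords. For the same reason, the terms of $H$ have disjoint supports in $[-1,1]^m$, so $H$ is admissible.

For a separated code, the germ of $\psi_H$ at $y$ is determined by the codeword that $y$ hits, if any. So is the support supplied by Lemma 3.4, once we fix a selection of supports of $u$. We use this oracle.

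**Step 2: The optimal map visits many codewords.** For a word $\sigma$, let $\psi_\sigma$ be the prepotential of the one-word code $\{\sigma\}$. Define

$$Y_\sigma=\{y:\langle\sigma,\mathbf b(y)\rangle\ge0.8m\},\qquad V(x,\sigma)=\min_{y\in Y_\sigma}\,[c(x,y)-\psi_\sigma(y)].$$

Call $\sigma$ *favored at $x$* if the fraction of words $\sigma'\in\{\pm1\}^m$ with $V(x,\sigma')<V(x,\sigma)$ is less than $L^{-1/2}$. At least a fraction $L^{-1/2}$ of all words is favored at each $x$.

If $\langle\sigma,\sigma'\rangle\le0.4m$, then $Y_\sigma$ and $Y_{\sigma'}$ are disjoint closed sets. Almost everywhere uniqueness of minimizers on their union gives $V(x,\sigma)\ne V(x,\sigma')$ for almost every $x$. So any set of tied words has fraction at most $e^{-0.08m}$, and at most a fraction $2L^{-1/2}$ of words is favored.

Applying $\iota$ to block $j$ of $x$ and flipping entry $j$ of $\sigma$ preserves both $\mu$ and $V$. These symmetries act transitively on words. Therefore

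$$\mu\{x:\sigma\text{ is favored at }x\}\le2L^{-1/2}\qquad\text{for every }\sigma.\tag{9}$$

With probability $1-o(1)$ over the code and $x$, three events occur:

- the code is separated;
- it contains a word favored at $x$;
- $H(\mathbf b(T_{\psi_H}(x)))>0$, by Proposition 3.5.

The last event puts $T_{\psi_H}(x)$ in some $Y_{\sigma_k}$. Since $\psi_H=\psi_{\sigma_l}$ on each $Y_{\sigma_l}$, the word $\sigma_k$ minimizes $V(x,\cdot)$ over the code. It is therefore favored.

**Step 3: An accurate solver finds many codewords.** Suppose a solver has error at most $\varepsilon_0$ and $S,Q\le e^{m/200}$. Choose $\varepsilon_0$ so small that (8) and Markov's inequality give

$$\|\mathbf b(\hat T(x))-\mathbf b(T_{\psi_H}(x))\|_1<0.1m$$

with probability at least $0.9$. For large $m$, with probability at least $3/4$, the code is separated and $\hat T(x)$ hits a codeword favored at $x$. Hence at least half of all codes are separated and admit a stored string for which this has conditional probability at least $1/2$.

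Fix such a code and string. Run inference on $\ell=S+1$ independent inputs, and note that $\ell\le\sqrt L/8$ for large $m$. By (9), each output hits a codeword not hit by earlier outputs with conditional probability at least $\frac12-2\ell L^{-1/2}\ge\frac14$.

Now guess the stored string uniformly, and query each output as well. This gives an algorithm with no training stage that makes at most $\ell(Q+1)$ queries. On a random code, it hits $\ell$ distinct codewords of a separated code with probability at least

$$\tfrac12\,2^{-S}4^{-\ell}=8^{-\ell}.$$

**Step 4: No algorithm does so.** At each query, reveal the first unrevealed codeword that it hits, if there is one. Answer using the revealed words. On separated codes this reproduces the oracle of Step 1.

Given the history, each unrevealed word is uniform subject to missing some of the earlier queries. That condition has probability at least $1-\ell(Q+1)e^{-m/5}\ge\frac12$. So each query reveals a word with conditional probability at most $2Le^{-m/5}$. The probability of $\ell$ revelations is at most

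$$\binom{\ell(Q+1)}{\ell}\big(2Le^{-m/5}\big)^\ell\le\big(2e(Q+1)Le^{-m/5}\big)^\ell.$$

For large $m$ this is less than $8^{-\ell}$, a contradiction. Any $\alpha<1/(400R)$ works. ∎

### B.6 Proof of Theorem 3.2

There is $\rho>0$ such that approximating the maximum cut within a factor $1-\rho$ is NP-hard on graphs of maximum degree three (Alimonti and Kann, 2000, with the PCP theorem). We may assume there are no isolated vertices, so the maximum cut is at least $m/4$.

The function $H(s)=-\frac13\sum_{jk\in G}s_js_k$ is admissible, and $\psi_H=\psi_G$. On $\{\pm1\}^m$, it equals $\frac23$ times the size of the cut, plus a constant. Apply Proposition 3.5 with $\eta=\rho/50$.

Draw $x$ uniformly and run the supposed algorithm. Let $s=\mathbf b(T_{\psi_G}(x))$ and $\hat s=\mathbf b(\hat T(x))$. The vector $\sigma=\operatorname{sign}\hat s$ is computed by a finite lookup table in each block.

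For small $\varepsilon_0$ and large $m$, with probability at least $3/4$, the conclusion of the proposition holds and (8) gives $\|\hat s-s\|_1\le\eta m$. All but $\eta m$ entries of $s$ are $\pm1$, so $\|\sigma-s\|_1\le4\eta m$. Hence $H(\sigma)\ge\max_{\{\pm1\}^m}H-7\eta m$. The cut $\sigma$ is within $10.5\,\eta m\le\rho m/4$ of the maximum. ∎

### B.7 Proof of Theorem 4.1

We minimize the $2\Lambda D$-Lipschitz function $F_x\circ\exp_x$ on the convex body $K_x$. Maintain a convex body $P$, initially $K_x$, and query $\exp_xv$ at its centroid $v$. If $x'$ is the returned support, then

$$F_x(\exp_xv')-F_x(\exp_xv)\ge h_{x,x'}(v')-h_{x,x'}(v).$$

So all points better than $v$ lie in the set $\{h_{x,x'}<h_{x,x'}(v)\}$. This set is convex and does not contain $v$. It therefore lies in a closed half-space with $v$ on its boundary. Intersect $P$ with that half-space. By Grünbaum (1960), a cut through the centroid leaves at most a fraction $1-1/e$ of the volume.

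Let $v_*$ be a minimizer and $\beta\in(0,\frac12]$. After $O(p\log(1/\beta))$ steps, $P$ has smaller volume than $v_*+\beta(K_x-v_*)$. Some point of that set has then been discarded, and it is no better than the query that discarded it. The best query is thus a $4\beta\Lambda D^2$-minimizer. ∎

The same argument minimizes a Lipschitz convex function from its values and subgradients. We use it in that form below.

### B.8 Proof of Theorem 4.2

Fix $r_0$ smaller than the injectivity radius of $N$. At the current point $y$, choose $w\in K_y$ with $\exp_yw=x$. On the set $\{\zeta:|\zeta_i|\le r_0\text{ for all }i\}$, define

$$P(\zeta)=c(x,y)-\langle w,\zeta\rangle+\Lambda_1|\zeta|^2-\psi(\exp_y\zeta).$$

A support at $\exp_y\zeta$, with (2) in each factor, bounds $-\psi\circ\exp_y$ from below by an affine function minus $C|\cdot-\zeta|^2$, with equality at $\zeta$. Also, the partial gradients of $\psi$ and the vectors $w_i$ are bounded by $C$. So for a large $\Lambda_1$ depending only on $N$:

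- $P-|\zeta|^2$ is convex, and queries supply subgradients of $P$;
- $P\ge F_x\circ\exp_y$ by (2), with equality at $0$;
- the minimizer $\zeta^*$ of $P$ is interior.

In particular, $\min P\le F_x(y)-|\zeta^*|^2$.

**Step 1: A short step certifies global accuracy.** Let $y^*=\exp_y\zeta^*$. Since $\psi$ is differentiable, stationarity reads

$$(d\exp_{y_i})_{\zeta_i^*}^{\top}\nabla_i\psi(y^*)=-w_i+2\Lambda_1\zeta_i^*.$$

Thus $(y_i^*,-\nabla_i\psi(y^*))$ is within $C|\zeta_i^*|$ of $(y_i,w_i)$ in $TN$. The support $x'=\exp_{y^*}(-\nabla\psi(y^*))$ therefore satisfies $d(x,x')\le C|\zeta^*|$.

The point $y^*$ is a global minimizer of $F_{x'}$. The inner objective is $C\sqrt n$-Lipschitz in both $x$ and $y$. Hence $y$ is a $C\sqrt n\,|\zeta^*|$-minimizer of $F_x$.

**Step 2: Some step is short.** Perform $k$ iterations. In each, find an $(n/k)$-minimizer $\zeta$ of $P$ and move to $\exp_y\zeta$. Each iteration lowers $F_x$ by at least $|\zeta^*|^2-n/k$. The oscillation of $F_x$ is at most $Cn$, so some iteration has $|\zeta^*|^2\le Cn/k$.

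By Step 1, the best iterate is a $Cn/\sqrt k$-minimizer. Take $k=\lceil Cn^2/\delta^2\rceil$. Each iteration uses at most $Cn\log(n/\delta)$ queries. ∎

### B.9 Proof of Lemma 4.3

We may assume that $\delta$ is small. Let $\phi=\psi^c$. A $\delta$-minimizer $y$ of $F_x$ satisfies

$$\phi(x')\le\phi(x)+c(x',y)-c(x,y)+\delta\qquad\text{for all }x'.$$

Freeze all coordinates except the $i$th, and call the resulting function $g$. It is $C$-Lipschitz on $N$. Work in one of finitely many coordinate cubes that cover $N$. Write $y_i=\exp_{x_i}v$ with $v\in K_{x_i}$. For a coordinate direction $e$ and a small $r>0$, inequality (2) gives

$$\frac{g(x_i+re)-g(x_i)}r-Cr-\frac\delta r\ \le\ -\langle v,e\rangle\ \le\ \frac{g(x_i)-g(x_i-re)}r+Cr+\frac\delta r.$$

Both $\hat T(x)$ and $T_\psi(x)$ satisfy these bounds. The two difference quotients are bounded and are translates of each other by $re$. So their difference has integral $O(r)$ over the cube.

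Take $r=\sqrt\delta$. The vectors belonging to $\hat T$ and $T_\psi$ then differ by at most $C\sqrt\delta$ in mean. By (1) and boundedness of $N$, we get $\mathbb E\,d(\hat T_i,T_{\psi,i})^2\le C\sqrt\delta$. Average over $i$. ∎

### B.10 Proof of Theorem 5.1

Constants here depend on $M$. On the cube $[-D,D]^p$ in an orthonormal frame of $T_xM$, define

$$\tilde F_x(v)=\tfrac12|v|^2-\psi(\exp_xv).$$

This function is at least $F_x\circ\exp_x$, and it has the same minimum $\psi^c(x)$.

**Step 1: Branch and bound.** By (2), a query at $\exp_xv$ supplies a vector $g$ with

$$\tilde F_x(v')\ge\tilde F_x(v)+\langle g,v'-v\rangle-C_0|v'-v|^2.$$

So on a subcube of side $r$ and center $v_0$, the function $\tilde F_x+C_0|\cdot-v_0|^2$ is convex with known subgradients. Hence $C\log(2+1/r)$ queries minimize $\tilde F_x$ on that subcube to within $C_1r^2$.

Proceed through dyadic scales. At each scale, do this on every current cube. Keep the cubes whose value is within $C_1r^2$ of the best, and subdivide them. A cube containing a global minimizer is always kept. Stop when $C_1r^2\le\delta$. This proves correctness and the worst-case bound.

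Every kept cube contains a vector $v$ with $(x,v)$ in

$$Z_r=\{(x,v)\in TM:\ |v|\le\sqrt pD,\ \tilde F_x(v)\le\psi^c(x)+2C_1r^2\}.$$

**Step 2: Covering $Z_r$.** Put $\Phi(z)=\min_{x'}[2c(x',z)-\psi^c(x')]$. Since $2c(x',z)+2c(z,y)\ge c(x',y)$, we have

$$\psi(y)-2c(z,y)\le\Phi(z)\le2c(x,z)-\psi^c(x)\qquad\text{for all }x,y,z.$$

Take $(x,v)\in Z_r$ and $y=\exp_xv$. Let $(z,w)$ be the position and velocity of this geodesic at time $\frac12$. Apply (2) to both halves of the geodesic. This gives

$$\big|\Phi(\exp_z\zeta)-\big(\tfrac14|v|^2-\psi^c(x)\big)-\langle w,\zeta\rangle\big|\le C(|\zeta|^2+r^2).$$

Consider two such states whose positions lie in one ball of radius $r$. In a chart, they give affine approximations of the same function $\Phi$ on that ball, each with error $Cr^2$. Their velocities therefore differ by at most $Cr$. The geodesic flow is bi-Lipschitz on bounded sets, so $Z_r$ is covered by $Cr^{-p}$ sets of diameter $Cr$.

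Each of these sets meets the fiber over $x$ with probability at most $Cr^p$. When it does, it meets at most $C$ cubes. So the expected number of kept cubes is bounded at every scale. There are $O(\log(1/\delta))$ scales. ∎

### B.11 Proof of Theorem 5.2

Let the condition fail at $(y,w,\xi)$ on a $k$-dimensional subspace $E\subset\xi^\perp$. Shrink $\xi$ so that $w\pm\xi$ are interior to $K_y$ and

$$\mathcal A(w+\xi)+\mathcal A(w-\xi)>2\mathcal A(w)\quad\text{on }E.$$

Put $x=\exp_yw$ and $x_\pm=\exp_y(w\pm\xi)$. Let $g_{x'}$ be the function $c(x,\cdot)-c(x',\cdot)$, shifted to vanish at $y$. Every finite-valued supremum of functions $g_{x'}+\text{const}$ is the inner objective at $x$ of a $c$-concave prepotential.

**Step 1: A valley with a flat floor.** The function $\ell=\frac12(g_{x_+}-g_{x_-})$ has gradient $\xi$ at $y$. Choose a $k$-dimensional submanifold $\Sigma\subset\{\ell=0\}$ through $y$ with tangent space $E$. Let $q=\Lambda_2\operatorname{dist}(\cdot,\Sigma)^2$. For large $\Lambda_2$, the function

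$$(q\pm\ell)-g_{x_\pm}=q-\tfrac12(g_{x_+}+g_{x_-})$$

has zero gradient and positive definite Hessian at $y$.

By continuity, there are a small convex open ball $\Omega$ about $y$, a number $\kappa>0$, and a compact set $X\ni x$ disjoint from the cut locus of $y$, with the following property. If $\|\beta\|_{C^2}\le\kappa$, then at each $y'\in\Omega$, the function $q\pm\ell-\beta$ is touched from below on all of $\Omega$ by some $g_{x'}+\text{const}$ with $x'\in X$. Here $x'$ and the constant are chosen to match the gradient and value at $y'$, and the difference of the two functions is convex on $\Omega$.

**Step 2: Extension to the manifold.** Let $W=\max_{x'\in M}g_{x'}$. Fix $y'\ne y$. The function $x'\mapsto c(x',y)-c(x',y')$ has no maximum outside the cut locus of $y$. Indeed, by (2) it increases along $v'-v$, where $v,v'\in K_{x'}$ point to $y$ and $y'$. By compactness, there is $\tau>0$ with

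$$W\ge\max_{x'\in X}g_{x'}+2\tau\ge2\tau\qquad\text{outside }\Omega.$$

The last inequality holds because $g_x=0$.

For $\beta\ge0$, let $F^\beta$ be the supremum of $W-\tau$ and all the touching functions of Step 1. Evaluating at $y$ shows that their constants are nonpositive. Hence

$$F^\beta=\max\big(q+|\ell|-\beta,\ W-\tau\big)\ \text{ on }\Omega,\qquad F^\beta=W-\tau>0\ \text{ outside }\Omega.$$

**Step 3: A hidden bump.** For small $\delta$, choose bumps $\beta_j\ge0$ of height $2\delta$ and radius $C\sqrt\delta$, with $C^2$ norm at most $\kappa$ and disjoint supports in $\Omega$. Center them on $\Sigma\cap\{W<\tau/2\}$, which has room for a constant times $\delta^{-k/2}$ of them.

The function $F^{\beta_j}$ has minimum $-2\delta$, and it is nonnegative outside $\operatorname{supp}\beta_j$. So a $\delta$-minimizer identifies $j$. A query outside $\operatorname{supp}\beta_j$ can be answered with a value and a support that do not depend on $j$. For uniform $j$, an algorithm with $Q$ queries therefore succeeds with probability at most $C(Q+1)\delta^{k/2}$. ∎
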